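# Distributed Uniformity Testing on Every Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *distributed uniformity testing*, the nodes of a network hold samples from an unknown distribution on $\{1,\dots,n\}$, and must decide whether it is uniform or $\epsilon$-far from uniform. Fischer, Meir and Oshman showed that $O(D+n/(k\epsilon^4))$ CONGEST rounds suffice in a $k$-node network of diameter $D$.

We characterize the complexity of the problem on *each individual network*, for every placement of the samples and every choice of link bandwidths, up to polylogarithmic factors in the number of rounds and in $\epsilon$. The answer is given by a linear program, whose value $\Phi_r$ measures how many pairs of samples the network can compare in $r$ rounds. About $r$ rounds suffice if and only if $\Phi_r$ reaches about $n/\epsilon^4$. The lower bound holds for all algorithms, with unrestricted interaction and shared randomness. Consequently, counting collisions along shallow trees is universally optimal when the topology is known.

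## 1 INTRODUCTION

Consider a network of sensors that observe one random process and must report when its distribution drifts. No sensor has seen enough to tell, and the links are too narrow to ship all the observations to one place. The time needed to reach a decision should depend on how the network is wired. In this paper we determine that dependence.

We study *uniformity testing*: distinguishing the uniform distribution on $[n]$ from distributions at $L_1$ distance at least $\epsilon$ from it. Testing identity to any fixed distribution reduces to this problem [8]. A centralized tester needs $\Theta(\sqrt n/\epsilon^2)$ samples [19, 21], that is, $\Theta(n/\epsilon^4)$ *pairs* of samples.

Fischer, Meir and Oshman [7] asked when a network can test uniformity efficiently although no node can do so alone. For CONGEST with one sample per node, they gave a tester running in $O(D+n/(k\epsilon^4))$ rounds. Their tester uses only a spanning tree, and Meir [15] later identified topologies on which $O(D)$ rounds are enough. These results leave open which feature of a network makes testing hard, and whether an interactive algorithm can do much better than look for collisions.

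*The comparison number.* Let $G=(V,E)$ be a network with $k$ nodes. There are $N$ *tokens*, each located at some node and each carrying one independent sample. Put $L=\lceil\log_2(nkN/\epsilon)\rceil$. Edge $e$ carries $O(c_eL)$ bits per round, where $c_e\in\{1,2,\dots,\infty\}$. Thus CONGEST is the case $c_e=1$, and LOCAL is the case $c_e=\infty$.

**Definition 1.** An *$r$-package* is a nonempty set $P$ of tokens, together with a rooted subtree of $G$ of depth at most $r$ that contains their nodes. For an edge $e$ of the tree, let
$$\mathrm{load}_e(P)=\min\{n,\ \text{number of tokens of $P$ below } e\}.$$
Other edges have load $0$. Let $\phi_r$ be the maximum of $\sum_P\lambda_P|P|^2$ over weights $\lambda_P\ge0$ on $r$-packages, subject to
$$\sum_{P\ni u}\lambda_P\le1\quad\text{for each token }u,\qquad\quad \sum_P\lambda_P\,\mathrm{load}_e(P)\le rc_e\quad\text{for each edge }e.$$
The *comparison number* is $\Phi_r=\phi_r+N^2/n$.

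A package of weight $\lambda$ will compare its samples on a $\lambda$-fraction of the domain. The load is capped at $n$ because equal samples travel as one count. The term $N^2/n$ accounts for one global count, and it is at most $\phi_r$ whenever $N\le n$ or $r\ge D$.

*Main results.* We treat several ways of reaching a verdict at once. Under a *sum rule*, each node outputs an $O(L^2)$-bit integer, and the verdict is a function of the sum of the outputs. This includes the AND and threshold rules of [7], and the requirement that a designated node learn the verdict. Running times are counted as at least one round.

**Theorem 1.1.** *There is a constant $C$ such that if $r\ge 1$ and $\Phi_r\ge CL^8\,n/\epsilon^4$, then $\epsilon$-uniformity can be tested in $O(rL^2)$ rounds under a sum rule, using $O(L)$ shared random bits. If $G$ has diameter $D$, then all nodes can learn the verdict in $O(D+rL^2)$ rounds without shared randomness.*

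**Theorem 1.2.** *Let $\epsilon\le1/100$. If $\epsilon$-uniformity can be tested in $t$ rounds under some sum rule, even with unlimited shared randomness, then $\Phi_r=\Omega\big(n/(\epsilon^4L^{13})\big)$ for some $r=O(tL^3)$.*

Together these give universal optimality. If *any* algorithm tests a given network at distance $\epsilon$ in $t$ rounds, then ours tests it at distance $O(\epsilon L^6)$ in $O(tL^5)$ rounds.

Two qualifications apply. First, as in [12], the nodes know the network in advance, including the number of samples at each node. This strengthens the lower bound, but it is an assumption of the upper bound. Second, if one insists on the AND rule or a one-bit threshold rule, the bounds match only up to the additive $O(D)$.

*The CONGEST model.* Let $\mathrm{MLA}(G)$ be the cost of a minimum linear arrangement, that is, the minimum of $\sum_{xx'\in E}|\sigma(x)-\sigma(x')|$ over bijections $\sigma:V\to[k]$. A tilde hides powers of $L$.

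**Corollary 1.3.** *Consider CONGEST on a connected graph with one sample per node. Let $\epsilon\le1/100$ and $k\ge CL^4\sqrt n/\epsilon^2$, and put $T=n\min\{1,n/k\}/\epsilon^4$.*

1. *On every $G$, testing requires $\tilde\Omega(T/\mathrm{MLA}(G))$ rounds.*
2. *On every $G$, $\tilde O(D+T/k)$ rounds suffice. On every $G$ of bounded degree and bounded treewidth, $\tilde\Omega(T/k)$ rounds are necessary.*
3. *On the complete $\Delta$-ary tree with $k\le n$, the complexity is $\tilde\Theta(1+T/(\Delta k))$.*

So for $k\le n$, the term $n/(k\epsilon^4)$ of [7] is optimal up to logarithms on every bounded-degree tree. Among networks of the same size and logarithmic diameter, the complexity ranges from $\tilde O(1)$ up to this value.

*The LOCAL and 0-round models.* In LOCAL, $\phi_r$ is essentially the number of pairs of samples at distance at most $r$. With no edges, it equals $\sum_x s_x^2$, where node $x$ holds $s_x$ samples. Hence for $N\le n$, the asymmetric threshold tester of [7] is optimal among sum rules, up to logarithms.

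*Techniques.* The main difficulty is that no single cut explains the lower bound. In a binary tree, either half holds enough samples to decide alone, so the obstruction is spread over cuts at all scales. We first show that the verdict of *every* tester correlates with a collision statistic under some product distribution. This correlation is linear in the pairs of samples, so we may split the pairs as we like. We then use the dual of the linear program to charge each pair to a bottleneck separating its two samples. Finally, we show that the bottlenecks of one scale contribute orthogonally, and bound each by a two-party inequality.

### 1.1 Related Work

Our packages generalize the token packaging of [7], where all packages have the same size and share one tree. Meir, Minzer and Oshman [16] proved lower bounds for the 0-round model under arbitrary decision rules. Meir [15] showed that about $n/\epsilon^4$ suitably spread comparisons give a tester. He derived limitations of collision-based testers from a conjecture that this many comparisons are needed. Theorem 1.2 is an unconditional form of that principle for networks, and it applies to all algorithms.

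Diakonikolas, Gouleakis, Kane and Rao [6] studied testing in streams and on a blackboard, with lower bounds for one-pass protocols. They also used restriction to a random part of the domain, for closeness testing. Li and Lyu [14] proved a multi-pass streaming trade-off of $\tilde\Omega(n/\epsilon^2)$ by a hybrid argument. Random hashing of the domain is central in [1], whose $n/\epsilon^2$ bound for one-bit players corresponds to our term $N^2/n$. These works do not consider general topologies.

Topology-dependent bounds are known for functions of worst-case inputs [3, 4], and Haeupler, Wajc and Zuzic [12] established universal optimality for network optimization on known topologies. Those lower bounds choose the inputs to suit the graph, whereas our inputs are necessarily i.i.d. We borrow *moving cuts* from [5, 11, 12], and hierarchies in which most points are padded at every scale from [10, 17]. Our two-party inequality was inspired by the bound of Hadar, Liu, Polyanskiy and Shayevitz [9] for estimating correlations. The hard distributions are a continuous version of Paninski's [19].

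## 2 PRELIMINARIES

*Testers.* We assume $n\ge2$ and $\epsilon\le1$. A tester must accept the uniform distribution, and reject each $\epsilon$-far distribution, with probability at least $2/3$. Rounds are synchronous and local computation is unrestricted. For a random variable, $\|Z\|^2=\mathbb E Z^2$.

*The dual program.* By linear programming duality,
$$\phi_r=\min\Big(\sum_uq_u+r\sum_ec_e\ell_e\Big),\tag{1}$$
where $q_u,\ell_e\ge0$, edges with $c_e=\infty$ have $\ell_e=0$, and
$$\sum_{u\in P}q_u+\sum_e\ell_e\,\mathrm{load}_e(P)\ge|P|^2\quad\text{for every $r$-package }P.\tag{2}$$
Singleton packages show that $\phi_r\ge N$. If $r\ge D$, the package of all tokens with weight $1/n$ shows that $\phi_r\ge N^2/n$.

*Standard tools.* We use two known results.

**Lemma 2.1 (Kolmogorov–Rogozin [20]).** *Let $\xi_1,\dots,\xi_w$ be i.i.d. Suppose each closed interval of length $s$ contains $\xi_1$ with probability at most $1-\rho$. Then each such interval contains $\sum_j\xi_j$ with probability $O(1/\sqrt{w\rho})$.*

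**Lemma 2.2 (Padded partitions [2, 17]).** *For every metric on $k$ points, $\rho>0$ and $\eta\in(0,1)$, there is a random partition into parts of diameter $O(\rho\log(2k)/\eta)$ that splits each fixed closed ball of radius $\rho$ with probability at most $\eta$.*

For a disconnected graph, we apply Lemma 2.2 to each component.

*Protocols.* If the parties of a deterministic protocol have independent inputs, then the inputs remain independent given any prefix of the transcript. Each bit changes only the conditional distribution of its sender's input. We call this the *rectangle property*.

## 3 A TESTER FROM A FRACTIONAL PACKING

A package of small weight sees only a few domain elements, and might miss all those on which the distribution deviates. We therefore begin by spreading the deviation out.

### 3.1 Spreading the Deviation

The *$w$-filter* draws shared uniform shifts $a_1,\dots,a_w\in\mathbb Z_n$. Each token adds to its sample one of these shifts, chosen independently and uniformly. If the samples come from $\mu$, then given the shifts, the filtered samples are i.i.d. from $\nu$, where $\nu_i=\frac1w\sum_j\mu(i-a_j)$. If $\mu$ is uniform, so is $\nu$.

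**Lemma 3.1.** *There is $\epsilon_1=\Theta(\epsilon/L)$, at most $1$, with the following property. For every $\epsilon$-far $\mu$, some power of two $w=O(L/\epsilon)$ satisfies $\Pr[|n\nu_i-1|\ge\epsilon_1]\ge1/2$ for all $i$.*

*Proof.* Let $\xi=n\mu(a)-1$ for uniform $a$. Then $n\nu_i-1$ is the average of $w$ independent copies of $\xi$. Since $\xi\ge-1$, $\mathbb E\xi=0$ and $\mathbb E|\xi|\ge\epsilon$, we have $\int_0^1\Pr[\xi\le-s]\,ds\ge\epsilon/2$. Also, $\int_0^1\min\{1,\delta/s\}\,ds=\delta\ln(e/\delta)$ for $\delta\le 1$. Hence there is $s\in(0,1]$ for which $\rho:=\Pr[\xi\le-s]$ satisfies $s\rho=\Omega(\epsilon/L)$.

If $\Pr[\xi\le-s/2]\ge1/2$, take $w=1$. Otherwise both $(-\infty,-s]$ and $(-s/2,\infty)$ have probability at least $\rho$, and any closed interval of length $s/2$ misses one of them. By Lemma 2.1, for some power of two $w=\Theta(1/\rho)$, the sum of $w$ copies lies outside $[-s/4,s/4]$ with probability at least $1/2$. The average then has absolute value $\Omega(s\rho)$. □

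### 3.2 Counting Collisions in Packages

The tester makes ten *runs* for each candidate $w$, on the same samples but with fresh randomness. This gives $R=O(L)$ runs, and the tester rejects if any run rejects.

*Many samples.* Suppose $N\ge C_1Ln/\epsilon_1^2$ for a large constant $C_1$. A run counts the filtered samples equal to $1$, and rejects if the count differs from $N/n$ by at least $\epsilon_1N/(2n)$. If $\nu_1=1/n$ or $|n\nu_1-1|\ge\epsilon_1$, Chebyshev's inequality bounds the error probability by $8n/(N\epsilon_1^2)\le1/(100R)$. By Lemma 3.1, the tester errs with probability below $1/10$. It needs only sums of local counts.

*The remaining case.* Now $N$ and $N^2/n$ are both $O(L^6n/\epsilon^4)$. Write $\phi=\phi_r$. The hypothesis of Theorem 1.1 gives
$$\phi\ge2N,\qquad \frac{N^2}{n\phi}=O\Big(\frac1{CL^2}\Big),\qquad \Gamma:=\frac{\phi\epsilon_1^4}{n}=\Omega(CL^4).\tag{3}$$
Fix a basic optimal solution $\lambda$. It uses at most $N+|E|$ packages. In each run, every pair $(i,P)$ with $i\in[n]$ becomes a *job* independently with probability $\lambda_P$. Writing $X_u$ for the filtered sample of token $u$, the run computes
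$$Z=\sum_{\text{jobs }(i,P)}\ \sum_{u\ne v\in P}\Big(\mathbf 1[X_u=i]-\tfrac1n\Big)\Big(\mathbf 1[X_v=i]-\tfrac1n\Big),$$
where the inner sum is over ordered pairs. It rejects if $Z\ge m_0/2$, where $m_0=\phi\epsilon_1^2/(16n)$.

Call $\nu$ *spread* if $|n\nu_i-1|\ge\epsilon_1$ for at least $n/4$ elements $i$.

**Lemma 3.2.** *For large enough $C$, a run accepts the uniform $\nu$, and rejects any spread $\nu$, with probability at least $1-1/(100R)$.*

*Proof.* Let $w^i_{uv}$ count the jobs $(i,P)$ with $u,v\in P$, and put $W_i=\sum_{u\ne v}w^i_{uv}$. The $W_i$ are independent. Each has mean $\sum_P\lambda_P|P|(|P|-1)\in[\phi/2,\phi]$ and variance at most $N^2\phi$. By (3) and the Chebyshev and Chernoff bounds, the following hold except with probability $1/(200R)$:

- $\sum_iW_i\le2n\phi$.
- If $\nu$ is spread, the sum of $W_i$ over the deviating elements is at least $n\phi/16$.
- For each $i$, each token belongs to at most $B=O(L)$ jobs $(i,P)$.

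Fix such jobs and put $d_i=\nu_i-1/n$. Then $m:=\mathbb EZ=\sum_iW_id_i^2$. This is $0$ for uniform $\nu$, and at least $m_0$ for spread $\nu$.

The vectors $(\mathbf 1[X_u=i]-\nu_i)_i$ are independent and centered, with covariance at most $\mathrm{diag}(\nu)$. Splitting $Z-m$ into its linear and quadratic parts in these vectors gives
$$\mathrm{Var}\,Z\le4\sum_i\nu_id_i^2\sum_u\Big(\sum_{v\neq u}w^i_{uv}\Big)^2+2\sum_i\nu_i^2\sum_{u\ne v}(w^i_{uv})^2.$$
We have $w^i_{uv}\le B$. We also have $\sum_{v\ne u}w^i_{uv}\le B\sqrt{W_i}$, because each job $(i,P)$ has $(|P|-1)^2\le W_i$. Therefore
$$\mathrm{Var}\,Z\le4Bm\sqrt Q+2BQ,\qquad\text{where } Q:=\sum_iW_i\nu_i^2\le2m+4\phi/n.$$
Put $\bar m=\max\{m,m_0\}$. Since $m_0\ge\Gamma/16$ and $\phi/n=256m_0^2/\Gamma$, we get $Q=O(\bar m^2/\Gamma)$. Hence $\mathrm{Var}\,Z=O(L\bar m^2/\sqrt\Gamma)$, and the lemma follows from Chebyshev's inequality and (3). □

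If $\mu$ is $\epsilon$-far, Lemma 3.1 and Markov's inequality show that each of the ten runs with the right $w$ has a spread $\nu$ with probability at least $1/3$. So the tester errs with probability at most $(2/3)^{10}+1/100<1/10$.

## 4 IMPLEMENTATION IN THE NETWORK

*Proof of Theorem 1.1.* We may assume $r\le k+N$, since beyond this value the depth and edge constraints are vacuous. The contribution of a job $(i,P)$ to $Z$ depends only on the number of tokens of $P$ holding $i$. We compute this number at the root of $P$, scheduling the jobs by random delays as in [13].

Each job draws a uniform delay $a\in[r]$. In phase $a+r-j$, each node at depth $j\ge1$ sends its parent the count for its subtree, *provided the count is nonzero*. The count and the name of the job take $O(L)$ bits.

Fix the filtered samples, an edge $e$ and a phase. For each $P$, at most $\mathrm{load}_e(P)$ values $i$ occur below $e$. Each corresponding pair $(i,P)$ uses $e$ in this phase with probability at most $\lambda_P/r$, independently of the others. So the expected number of messages is at most $c_e$. By Chernoff and a union bound, with probability $0.99$ no edge carries more than $O(c_eL)$ messages in any phase of any run. We allot $O(L)$ rounds to each of the $2r$ phases and drop any excess. All the runs together take $O(rL^2)$ rounds.

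In each run, a node's share of $n^2Z$ is an $O(L)$-bit integer. The node packs its $R$ shares into one $O(L^2)$-bit output.

Next we reduce the randomness by Newman's argument [18]. There are $n^N$ inputs. By Hoeffding's inequality, some list of $O(N\log n)$ outcomes of all the random choices preserves the acceptance probability of every input up to $0.01$. A random index into this list is an $O(L)$-bit seed.

Finally, in a connected network, a leader can broadcast the seed, collect the $R$ sums and announce the verdict in $O(D+L)$ further rounds. □

## 5 SPECIFIC NETWORKS

*Proof of Corollary 1.3.* For (1), take an optimal arrangement $\sigma$. Set $q_u=1$ and $\ell_{xx'}=4\max\{1,k/n\}\,|\sigma(x)-\sigma(x')|$. The load of a tree edge is at least $\min\{1,n/k\}$ times the number of tokens below it. Hence
$$\sum_e\ell_e\,\mathrm{load}_e(P)\ge4\sum_{u\in P}|\sigma(u)-\sigma(\text{root})|\ge|P|^2-1.$$
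So (2) holds. As $\mathrm{MLA}(G)\ge k-1$, we get $\Phi_r=O(r\max\{1,k/n\}\mathrm{MLA}(G))$, and Theorem 1.2 applies.

Recursing on balanced separators gives $\mathrm{MLA}(G)=O(\Delta k\log k)$ for graphs of maximum degree $\Delta$ and bounded treewidth. This proves the remaining lower bounds.

For the upper bounds, put all tokens in one package on a BFS tree, with $r\ge D$. The weight $\min\{1,r/\min\{k,n\}\}$ is always feasible. On the complete $\Delta$-ary tree, so is $\min\{1,r\Delta/k\}$. Now apply Theorem 1.1. □

For LOCAL, let $\mathrm{pairs}(r)$ count the ordered pairs of tokens at distance at most $r$, including equal tokens. Taking $q_u$ to be the number of tokens within distance $2r$ of $u$ gives $\phi_r\le\mathrm{pairs}(2r)$. Using the parts of Lemma 2.2 as packages, with $\rho=r$ and $\eta=1/2$, gives $\phi_{O(rL)}\ge\mathrm{pairs}(r)/2$.

## 6 LOWER BOUND FOR EVERY NETWORK

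We begin with a two-party inequality. We then relate testers to collisions, divide the pairs of tokens among bottlenecks, and bound the contribution of the bottlenecks.

### 6.1 A Two-Party Inequality

**Lemma 6.1.** *Let $X_1,\dots,X_m,Y_1,\dots,Y_m$ be independent discrete random variables, with Alice holding $X$ and Bob holding $Y$. Suppose each $h_i=h_i(X_i,Y_i)$ satisfies:*

1. *$|h_i|\le M$, and $h_i$ has mean zero when either argument is fixed.*
2. *$h_i=0$ unless $X_i\in\mathcal A_i$ and $Y_i\in\mathcal B_i$, where each of these two events has probability at most $p$.*

*Then the transcript $\Pi$ of any deterministic $b$-bit protocol satisfies*
$$\Big\|\mathbb E\Big[\sum_ih_i\,\Big|\,\Pi,Y\Big]\Big\|^2\le160M^2pb.$$

*Proof.* We first reduce to single coordinates. Let $\mathcal F_i=(\Pi,X_{<i},Y_{>i})$, and define
$$\alpha_i=\mathbb E[h_i\mid\mathcal F_i,Y_i],\quad\beta_i=\mathbb E[h_i\mid\mathcal F_i,X_i],\quad\gamma_i=\mathbb E[h_i\mid\mathcal F_i],\quad g_i=h_i-\alpha_i-\beta_i+\gamma_i.$$
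By the rectangle property,
$$\mathbb E[g_i\mid\Pi,X_{<i},Y]=0\qquad\text{and}\qquad\mathbb E[g_i\mid\Pi,X,Y_{>i}]=0.$$
The first identity makes $g_i$ orthogonal to $\alpha_i,\gamma_i$ and to $h_j,g_j$ for $j<i$. The second makes it orthogonal to $\beta_i$ and to $h_j,g_j$ for $j>i$. The $h_i$ are mutually orthogonal, so the differences $h_i-g_i$ are as well. Since $\mathbb E[g_i\mid\Pi,Y]=0$,
$$\Big\|\mathbb E\Big[\sum_ih_i\,\Big|\,\Pi,Y\Big]\Big\|^2\le\sum_i\|h_i-g_i\|^2=\sum_i\big(\|\alpha_i\|^2+\|\beta_i\|^2-\|\gamma_i\|^2\big).\tag{4}$$

Now fix $i$, and condition on $X_{<i},Y_{>i}$. Let $P_s,Q_s$ be the distributions of $X_i,Y_i$ given the first $s$ bits. Put $a_s=P_s(\mathcal A_i)$, $a'_s=Q_s(\mathcal B_i)$, and
$$H_s=\sum_x\big(\sqrt{P_s(x)}-\sqrt{P_0(x)}\big)^2+\sum_y\big(\sqrt{Q_s(y)}-\sqrt{Q_0(y)}\big)^2.$$
By the rectangle property, $(a_s+p)a'_s$ is a martingale. By convexity, $H_s$ is a submartingale. With $\delta=\sum_{x\in\mathcal A_i}|P_b(x)-P_0(x)|$, the hypotheses give $\mathbb E\alpha_i^2\le M^2\,\mathbb E[\delta^2a'_b]$.

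Let $\sigma$ be the first time at which $a_s$ or $a'_s$ exceeds $4p$. There are two cases.

- If there is no such time, Cauchy–Schwarz gives $\delta^2\le4H_b$. So $\delta^2a'_b\le16pH_b$.
- Otherwise we use $\delta^2a'_b\le2(a_b+p)a'_b$. The conditional expectation of the right side at time $\sigma$ is $2(a_\sigma+p)a'_\sigma$. Each bit moves only one of $a_s,a_s'$, so exactly one of $a_\sigma,a'_\sigma$ exceeds $4p$. Call it $a^*$. Then $2(a_\sigma+p)a'_\sigma\le10pa^*$, while $H_\sigma\ge(\sqrt{a^*}-\sqrt p)^2\ge a^*/4$.

By optional stopping, $\mathbb E\alpha_i^2\le40M^2p\,\mathbb EH_b$.

Each sum in $H_b$ is at most the corresponding KL divergence. Removing the conditioning, and using the rectangle property once more,
$$\|\alpha_i\|^2\le40M^2p\,\big(I(X_i;\Pi\mid X_{<i})+I(Y_i;\Pi\mid Y_{>i})\big).$$
By the chain rule, $\sum_i\|\alpha_i\|^2\le80M^2pb$. The same bound holds for the $\beta_i$, and (4) completes the proof. □

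### 6.2 Every Tester Correlates with Collisions

Fix a $t$-round tester. Arrange the domain in $m=\lfloor n/2\rfloor$ *bins* $\{(i,+1),(i,-1)\}$. For $z\in[-\frac12,\frac12]^m$, let $\mu_z(i,\pm1)=(1\pm z_i)/n$. If $n$ is odd, the extra element has probability $1/n$.

Give each token $\mathrm{Poisson}(\kappa)$ samples, where $\kappa=\ln(100N)$. The token passes a uniformly chosen one to the tester, or a default value if it has none. This changes acceptance probabilities by at most $1/100$.

The *data* of a token are its counts of the elements $(i,\pm1)$. All these counts are independent. We regard counts of the extra element as part of the tester's randomness. Let $f$ be the indicator of acceptance, and let $F(z)=\mathbb E_zf$.

Give a sample $(i,y)$ the *score* $y/(1+z_iy)$. Conditioned on the bin, the score has mean zero and absolute value at most $2$. Let $\xi_{u,i}$ be the total score of the samples of token $u$ in bin $i$. The $\xi_{u,i}$ are independent and centered, with variance at most $3\kappa/n$. For $\tau\in[0,1]^m$ and a set $\mathcal E$ of unordered pairs of distinct tokens, define
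$$S_{\mathcal E}=\sum_i\tau_i\sum_{\{u,v\}\in\mathcal E}\xi_{u,i}\xi_{v,i}.$$
Its terms are orthogonal, so
$$\|S_{\mathcal E}\|^2=O(L^2|\mathcal E|/n).\tag{5}$$

**Lemma 6.2.** *There are $z$ and $\tau$ such that, for the set of all pairs,*
$$|\mathbb E_z[fS_{\mathrm{all}}]|\ge\Omega(1/\epsilon^2)-O\big(L\sqrt{N/n}\big).$$

*Proof.* Let $\theta=50\epsilon$, and let $\zeta$ be uniform on $[-\theta,\theta]^m$. If $\mu_\zeta$ is not $\epsilon$-far from uniform, then at least half of the $|\zeta_i|$ are below $3\epsilon$. By Markov's inequality, this has probability at most $0.12$. Hence $F(0)-\mathbb EF(\zeta)\ge1/6$.

The function $F$ is smooth. Integration by parts gives $\mathbb E[\zeta_ig(\zeta)]=\frac12\mathbb E[(\theta^2-\zeta_i^2)\partial_ig(\zeta)]$ for smooth $g$. Therefore
$$\frac d{ds}\,\mathbb EF(\sqrt s\,\zeta)=\frac{\theta^2}4\,\mathbb E\sum_i\Big(1-\frac{\zeta_i^2}{\theta^2}\Big)(\partial_i^2F)(\sqrt s\,\zeta).$$
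Integrating over $s\in[0,1]$, we find $z,\tau$ with $|\sum_i\tau_i\partial_i^2F(z)|=\Omega(1/\epsilon^2)$.

The likelihood depends on $z$ only through one factor $1+z_iy$ for each sample $(i,y)$. So $\partial_i^2F(z)$ is the expectation of $f$ times the sum, over ordered pairs of distinct samples in bin $i$, of the product of their scores. After weighting by $\tau$, pairs from different tokens give $2S_{\mathrm{all}}$. Pairs within a token give $Nm$ independent centered terms, each of variance at most $2(3\kappa/n)^2$. Their sum has norm $O(L\sqrt{N/n})$. □

We fix these $z,\tau$ from now on. All remaining expectations are over independent data drawn according to $\mu_z$. For token sets $A,W$, put
$$\omega(A,W)=|A|+|W|+|A||W|/n.$$

**Lemma 6.3.** *Let Alice and Bob hold the data of disjoint token sets $A$ and $W$, and let $\mathcal E$ be any set of pairs between $A$ and $W$. For every deterministic $b$-bit protocol,*
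$$\big\|\mathbb E[S_{\mathcal E}\mid\Pi,\text{ data of }W]\big\|^2=O\Big(\frac{L^5\,b\,\omega(A,W)+1}{n}\Big).$$

*Proof.* Let $h_i$ be the term of $S_{\mathcal E}$ for bin $i$. Let $a,a'$ be the numbers of samples that Alice and Bob have in this bin. For any constant $c$, the following hold except with probability $2^{-cL}$.

- By Poisson tail bounds, $a=O(L(1+|A|/n))$ and $a'=O(L(1+|W|/n))$.
- By Hoeffding's inequality for Bob's signs, $|\sum_{v:\{u,v\}\in\mathcal E}\xi_{v,i}|=O(\sqrt{a'L})$ for all $u\in A$.
- By Hoeffding's inequality for Alice's signs, $|h_i|=O(\sqrt{aL}\sqrt{a'L})$.

Outside the exceptional event, then, $|h_i|\le M$ for some $M=O\big(L^2\sqrt{(1+|A|/n)(1+|W|/n)}\big)$. We always have $|h_i|\le4aa'$, so $\mathbb Eh_i^4=2^{O(L)}$. For large $c$, Cauchy–Schwarz gives $\|h_i\mathbf 1[|h_i|>M]\|\le1/n$.

Let $\mathbb E_A$ and $\mathbb E_W$ average over Alice's and Bob's signs respectively, keeping fixed how many samples each token has in the bin. Put
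$$h'_i=(I-\mathbb E_A)(I-\mathbb E_W)\big(h_i\mathbf 1[|h_i|\le M]\big).$$
The operator here is an orthogonal projection that fixes $h_i$, so $\|h_i-h'_i\|\le1/n$. These errors are independent and centered, so their sum has squared norm at most $1/n$.

Each $h'_i$ has mean zero in either argument, is bounded by $4M$, and vanishes unless $a,a'>0$. Apply Lemma 6.1 with $p=\min\{1,2\kappa(|A|+|W|)/n\}$. The inequality $(1+x)(1+y)\min\{1,x+y\}\le2(x+y+xy)$ gives $M^2p=O(L^5\omega(A,W)/n)$, as required. □

### 6.3 Assigning Pairs to Bottlenecks

Let $r=4K_0t$, where $K_0$ is a sufficiently large integer multiple of $L^3$. Let $(q,\ell)$ be an optimal dual solution for this $r$, and write $\Phi=\Phi_r$.

*Hierarchies.* Put $J=\lceil\log_2(4N^2)\rceil$. For $0\le j\le J$, let $d_j$ be the shortest-path metric with edge lengths
$$w_j(e)=1+t\ell_e/2^j.$$
Partition each $d_j$ by Lemma 2.2, with $\rho=8t$ and $\eta=1/(4J+4)$. The parts have diameter at most $\Lambda t$, where $\Lambda=O(L^2)$. This bound does not depend on $\ell$, so we may assume $K_0\ge2(J+1)\Lambda$.

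Call a node *good* if none of its $J+1$ balls is split, and call a token good if its node is. Any two tokens are both good with probability at least $1/2$. So there are $O(L)$ outcomes, which we call *hierarchies*, such that every pair of tokens is good in one of them. Assign each pair to one such hierarchy. We now fix a hierarchy and consider only its pairs.

A *level-$j$ cluster* is a maximal set of good nodes that lie together in each of the partitions $j,\dots,J$. Clusters are nested. A level-$j$ cluster has $d_j$-diameter at most $\Lambda t$. Distinct level-$j$ clusters are at $d_j$-distance more than $8t$, because $d_j\ge d_{j'}$ for $j'\ge j$.

*Groups.* Let $\pi^*$ be the least power of two that is at least $N$. For each *price* $\pi\in\{1,2,4,\dots,\pi^*\}$, we let tokens climb the hierarchy as follows. Every good token with $q_u\le\pi$ starts at its level-0 cluster. Let $A$ be the set of all tokens that reach a level-$j$ cluster $C$. They *stop* at $C$ if
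$$2^j\min\{|A|,n\}>\pi|A|,\tag{6}$$
and otherwise they all move to the parent of $C$. Every nonempty set satisfies (6) at level $J$. We call the stopped sets *$\pi$-groups*. We also declare all good tokens to form a single $2\pi^*$-group.

If a nonempty set moves up at price $\pi$, then any superset moves up at price $2\pi$. By induction on the level, each $\pi$-group $A$ is contained in one $2\pi$-group, which we denote $\hat A$.

**Lemma 6.4.** *Every $\pi$-group has at most $K\pi$ tokens, where $K=12K_0$.*

*Proof.* This is clear for price $2\pi^*$. Otherwise, let $A$ stop at a level-$j$ cluster $C$. Choose a center in every cluster. Route each token of $A$ through the centers of its clusters at levels $0,\dots,j$, entering the level-$j'$ center along a fixed $d_{j'}$-shortest path. Such a path has at most $\Lambda t$ edges and $\ell$-length at most $\Lambda2^{j'}$.

For a flow $y$ on directed edges, define
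$$\mathrm{cost}(y)=\sum_e\ell_e\min\{y_e,n\},\qquad\mathrm{vol}(y)=\sum_ey_e.$$
Our flow has volume at most $K_0t|A|$. Its first steps cost at most $\Lambda|A|$ in total. A set $A'$ that leaves a level-$j'$ cluster violates (6), so moving it costs at most $\Lambda2^{j'+1}\min\{|A'|,n\}\le2\Lambda\pi|A'|$. By subadditivity, the total cost is at most $K_0\pi|A|$.

Consider all flows that carry the tokens of $A$ to the center of $C$. On this polyhedron, $\mathrm{cost}/(K_0\pi)+\mathrm{vol}/(K_0t)$ is concave and nondecreasing in each coordinate. It is therefore minimized at a vertex, which is a flow along a tree. This tree flow has cost at most $2K_0\pi|A|$, and its tokens have average depth at most $2K_0t$.

The tokens at depth at most $r=4K_0t$ thus form an $r$-package with at least $|A|/2$ tokens. Applying (2) to it gives $|A|^2/4\le\pi|A|+2K_0\pi|A|$, which proves the lemma. □

*Classifying the pairs.* For a pair $\{u,v\}$, consider the lowest price at which $u$ and $v$ share a group. Call the pair *easy* if this price is $1$, or if it is $2\pi$ and $\max\{q_u,q_v\}>\pi$. By Lemma 6.4 and (1), the number of easy pairs is at most
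$$KN+\sum_u\sum_{\pi<q_u}2K\pi\le KN+4K\sum_uq_u\le5K\Phi.\tag{7}$$

For any other pair, the lowest price is some $2\pi$, and at price $\pi$ both tokens climb but stop at different clusters. Name them so that $u$ stops no higher than $v$, say at a level-$j$ cluster $C$. Then $v$ is not located in $C$, since otherwise it would reach $C$ and stop there too. We call $u$ the *tail* and $v$ the *head*, and put the pair in the set $\mathcal E_{\pi,j}$.

If $A$ is the $\pi$-group of the tail, then the head lies in $\hat A$. By (6), $2^j$ exceeds both $\pi$ and $\pi|A|/n$. Lemma 6.4 now gives
$$\omega(A,\hat A)\le K\pi+2K\pi+2K\pi|A|/n\le5K2^j.\tag{8}$$

### 6.4 From the Network to Two-Party Protocols

**Lemma 6.5.** *For all $\pi$ and $j$, we have $\big(\mathbb E[fS_{\mathcal E_{\pi,j}}]\big)^2=O(L^7\Phi/n)$.*

*Proof.* Color the level-$j$ clusters red or blue at random, and keep the pairs with a red tail and a blue head. Each pair is kept with probability exactly $1/4$. By linearity, it suffices to prove the bound for the statistic $S$ of the kept pairs under each fixed coloring.

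Call a red cluster $C$ *active* if a $\pi$-group $A_C$ stops there. We introduce a *site* for each active $C$, holding the data of $A_C$. We also introduce a *coordinator*, holding the data $Y$ of all tokens in blue clusters. Condition on all other data and on all randomness. These are independent of the parties' inputs, and $S$ does not depend on them.

*Simulating the rounds.* Let $d(x)$ be the $d_j$-distance from node $x$ to the nearest active cluster. We maintain the following invariant after round $s=0,\dots,t$:

- Site $C$ knows the state of each node with $d_j(x,C)\le4t-2s$.
- The coordinator knows the state of each node with $d(x)>2s$.

The invariant holds initially, because clusters are more than $8t$ apart. For the same reason, each node is ever tracked by at most one site. Since $2s\le4t-2s$, each node is always tracked by some party.

In round $s$, a party tracking $x$ can compute the message from a neighbor $x'$, unless it did not track $x'$ after round $s-1$. For the coordinator, this means $d(x')\le2s-2$ and $d(x)>2s$. For site $C$, it means $d_j(x,C)\le4t-2s$ and $d_j(x',C)>4t-2s+2$. In either case, the two distances differ by at most $w_j(e)$, where $e=xx'$. They also enclose an interval of length $2$, and these intervals have disjoint interiors for different $s$. So for each direction of $e$, each case occurs in at most
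$$\lfloor w_j(e)/2\rfloor\le w_j(e)-1=t\ell_e/2^j$$
rounds.

A party that tracks $x'$ supplies the missing message, through the coordinator if necessary. We pad it to a fixed length $\Theta(c_eL)$, so that the schedule is independent of the data. Let $b_C$ be the number of bits exchanged between site $C$ and the coordinator. By (1), and since $r=Kt/3$,
$$\sum_Cb_C=O\Big(\frac{Lt}{2^j}\sum_ec_e\ell_e\Big)=O\Big(\frac{L\Phi}{K2^j}\Big).\tag{9}$$

*Computing the verdict.* After round $t$, every node is tracked by exactly one party. Each site with $b_C>0$ sends the sum of its nodes' outputs, which multiplies $b_C$ by $O(L)$. We *merge* all sites with $b_C=0$ that have the same $\hat A_C$, and each merged site sends one sum of $O(L^2)$ bits. The coordinator now knows $f$.

Index the resulting sites by $\iota$. Site $\iota$ holds a token set $A_\iota$ contained in one $2\pi$-group, and exchanges $b_\iota$ bits. Let $W_\iota$ be the blue tokens of that group. Then $S=\sum_\iota S_\iota$, where $S_\iota$ involves only pairs between $A_\iota$ and $W_\iota$. We claim that
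$$\sum_\iota b_\iota\,\omega(A_\iota,W_\iota)=O(L^2\Phi).\tag{10}$$
For the unmerged sites, this follows from (8) and (9). The merged sites lie in disjoint $2\pi$-groups, so their values of $\omega$ sum to at most $2N+N^2/n\le2\Phi$.

*Orthogonality.* Let $\Pi$ be the whole transcript. As $\Pi$ is revealed bit by bit, the conditional expectation of $S_\iota$ given $Y$ and the revealed bits is a martingale starting at $0$. By the rectangle property, it moves only when site $\iota$ speaks. The martingales of different sites are therefore orthogonal. Since $f$ is determined by $(\Pi,Y)$,
$$\big(\mathbb E[fS]\big)^2\le\big\|\mathbb E[S\mid\Pi,Y]\big\|^2=\sum_\iota\big\|\mathbb E[S_\iota\mid\Pi,Y]\big\|^2.$$

To bound one term, condition also on the inputs of all other sites, which can only increase the norm. Once the data outside $A_\iota\cup W_\iota$ are fixed, the bits exchanged by site $\iota$ form a deterministic $b_\iota$-bit protocol between $A_\iota$ and $W_\iota$. These bits and the data of $W_\iota$ determine $\Pi$. So Lemma 6.3 applies. There are at most $N$ sites, and by (10) the sum is $O((L^7\Phi+N)/n)=O(L^7\Phi/n)$. □

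*Proof of Theorem 1.2.* The pairs are divided among $O(L)$ hierarchies. In each hierarchy, the easy pairs contribute $O(L\sqrt{K\Phi/n})$ to $|\mathbb E[fS_{\mathrm{all}}]|$, by (5) and (7). The other pairs form $O(L^2)$ sets $\mathcal E_{\pi,j}$, each contributing $O(L^{7/2}\sqrt{\Phi/n})$ by Lemma 6.5. Combining this with Lemma 6.2 and $N\le\Phi$, we obtain
$$1/\epsilon^2=O\big(L^{13/2}\sqrt{\Phi/n}\big).$$
Hence $\Phi_r=\Omega(n/(\epsilon^4L^{13}))$, where $r=4K_0t=O(tL^3)$. □

## REFERENCES

[1] J. Acharya, C. L. Canonne, and H. Tyagi. 2018. Distributed Simulation and Distributed Inference. arXiv:1804.06952.

[2] Y. Bartal. 1996. Probabilistic Approximation of Metric Spaces and Its Algorithmic Applications. In *FOCS*.

[3] A. Chattopadhyay, M. Langberg, S. Li, and A. Rudra. 2017. Tight Network Topology Dependent Bounds on Rounds of Communication. In *SODA*.

[4] A. Chattopadhyay and A. Rudra. 2015. The Range of Topological Effects on Communication. In *ICALP*.

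[5] A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, and R. Wattenhofer. 2011. Distributed Verification and Hardness of Distributed Approximation. In *STOC*.

[6] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. 2019. Communication and Memory Efficient Testing of Discrete Distributions. In *COLT*.

[7] O. Fischer, U. Meir, and R. Oshman. 2018. Distributed Uniformity Testing. In *PODC*.

[8] O. Goldreich. 2016. The Uniform Distribution Is Complete with Respect to Testing Identity to a Fixed Distribution. *ECCC* 23, 15.

[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. 2019. Communication Complexity of Estimating Correlations. In *STOC*.

[10] B. Haeupler, D. E. Hershkowitz, and G. Zuzic. 2021. Tree Embeddings for Hop-Constrained Network Design. In *STOC*.

[11] B. Haeupler, D. Wajc, and G. Zuzic. 2020. Network Coding Gaps for Completion Times of Multiple Unicasts. In *FOCS*.

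[12] B. Haeupler, D. Wajc, and G. Zuzic. 2021. Universally-Optimal Distributed Algorithms for Known Topologies. In *STOC*.

[13] F. T. Leighton, B. M. Maggs, and S. B. Rao. 1994. Packet Routing and Job-Shop Scheduling in O(Congestion + Dilation) Steps. *Combinatorica* 14.

[14] Q. Li and X. Lyu. 2025. Multi-Pass Streaming Lower Bounds for Uniformity Testing. arXiv:2511.03960.

[15] U. Meir. 2021. Comparison Graphs: A Unified Method for Uniformity Testing. In *ITCS*.

[16] U. Meir, D. Minzer, and R. Oshman. 2019. Can Distributed Uniformity Testing Be Local? In *PODC*.

[17] M. Mendel and A. Naor. 2007. Ramsey Partitions and Proximity Data Structures. *J. Eur. Math. Soc.* 9.

[18] I. Newman. 1991. Private vs. Common Random Bits in Communication Complexity. *Inform. Process. Lett.* 39.

[19] L. Paninski. 2008. A Coincidence-Based Test for Uniformity Given Very Sparsely Sampled Discrete Data. *IEEE Trans. Inf. Theory* 54.

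[20] B. A. Rogozin. 1961. An Estimate for Concentration Functions. *Theory Probab. Appl.* 6.

[21] G. Valiant and P. Valiant. 2017. An Automatic Inequality Prover and Instance Optimal Identity Testing. *SIAM J. Comput.* 46.
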